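\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\sX}{\mathscr X}
\newcommand{\f}{\varphi}
\newcommand{\e}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\Err}{\operatorname{Err}}

\begin{document}

\title{\bf Spectral Risk Measures as Costs in Forward-Backward Stochastic Control: Sharp Approximation Rates in the Backward Dimension}
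\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
In the control problems of Wang, Yong and Zhou, a recursive cost is computed from the solution of an $m$-dimensional backward stochastic differential equation (BSDE, for short). We ask how closely such a cost can approximate a spectral risk measure, uniformly over terminal losses with values in $[0,1]$. The spectrum is bounded and nonconstant, the BSDE is well-posed and stable in bounded solutions, the cost has Lipschitz coefficients, and the forward equation enters only through the terminal loss. Under these assumptions the least error is of exact order $m^{-2}$. This order is attained, for all spectra at once, by a smooth quadratic generator built from parallel transport and damping. For subquadratic generators and separable terminal costs the exact order is only $m^{-3/2}$. For subquadratic generators and general terminal costs it is $m^{-3/2}$ if the spectrum jumps, as for expected shortfall, $m^{-2}$ if the spectrum is Lipschitz, and $m^{-(3-\beta)/(2-\beta)}$ in the worst case over a ball of $\beta$-H\"older spectra.

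\medskip
\noindent{\bf Keywords.} Time-inconsistency, forward-backward stochastic control, quadratic BSDE system, backward stochastic Volterra integral equation, spectral risk measure, expected shortfall, widths.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 60H10, 60H20, 91G70, 41A46.

\section{Introduction}

Fix $T>0$ and a complete probability space $(\Omega,\cF,\Pb)$ carrying a real Brownian motion $W(\cdot)$. Write $\{\cF_t\}$ for its augmented filtration, $\E_t$ for conditional expectation given $\cF_t$, and $\sX$ for the set of $\cF_T$-measurable variables with values in $[0,1]$. To a {\it terminal loss} $\xi\in\sX$ we attach the $\R^m$-valued BSDE
\begin{equation}\label{BSDE}
Y(r)=h(\xi)+\int_r^Tg(s,Y(s),Z(s))ds-\int_r^TZ(s)dW(s),
\end{equation}
the scalar backward stochastic Volterra integral equation (BSVIE, for short)
\begin{equation}\label{BSVIE}
Y^0(r)=h^0(r,\xi,Y(r))+\int_r^Tg^0\big(r,s,Y(s),Z(s),Y^0(s),Z^0(r,s)\big)ds-\int_r^TZ^0(r,s)dW(s),
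\end{equation}
and the {\it recursive cost} $J(t;\xi)=Y^0(t)$. Suppose that $\xi$ is a function of the terminal value of a controlled diffusion. Then these are the backward state and the cost of Problem (N) in Wang--Yong--Zhou \cite{WYZ}, in the case where the preference is specified independently of the forward dynamics.

The simplest choice, $g=0$ and $g^0=0$, already gives the time-inconsistent costs
\begin{equation}\label{BKM}
J(t;\xi)=\E_t[h^1(\xi)]+h^2\big(\E_t[h(\xi)]\big)
\end{equation}
of the type studied by Bj\"ork--Khapko--Murgoci \cite{BKM}, among them the mean-variance criterion. The framework of \cite{WYZ} enlarges this class in two ways that concern us. The terminal cost may be {\it inseparable}, as in $\E_t[h^0(\xi,Y(t))]$, and the backward state may have a {\it nonlinear generator}. In \cite[Subsection 5.1]{WYZ} it is proposed to use the backward state to replace the variance by more general risk measures. It is then natural to ask how many backward states a given risk measure requires, and whether either enlargement reduces that number.

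We answer this for spectral risk measures (Acerbi \cite{Acerbi}). In this paper a {\it spectrum} is a nonincreasing right-continuous function $\f:[0,1]\to[0,\infty)$, continuous at $1$, with integral one. In particular, it is bounded. For a law $\mu$ on $[0,1]$, set
\begin{equation}\label{rho}
\rho(\mu)=\int_0^1\psi(S_\mu(q))dq,\qquad \psi(w)=\int_0^w\f(a)da,\qquad S_\mu(q)=\mu((q,1]).
\end{equation}
Let $\rho_t(\xi)$ be the value of $\rho$ at the conditional law of $\xi$ given $\cF_t$. The constant spectrum gives the mean. The spectrum $\alpha^{-1}{\bf1}_{[0,\alpha)}$, with $\alpha\in(0,1)$, gives the expected shortfall, or conditional value-at-risk.

\medskip
{\bf Problem (A).} Given $\f$ and $m$, find how small the error
\begin{equation}\label{Err}
\Err=\sup_{t\in[0,T],\ \xi\in\sX}\|J(t;\xi)-\rho_t(\xi)\|_{L^\infty}
\end{equation}
can be made by the choice of $(h,g,h^0,g^0)$.

\medskip
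Recording a histogram of the conditional law gives an error of order $1/m$, which turns out to be far from optimal. Assume that $\f$ is nonconstant, that \eqref{BSDE} is well-posed and stable in bounded solutions, and that $h^0,g^0$ are Lipschitz; see (H1)--(H2) below. Our results are the following.

\begin{enumerate}[(i)]
\item The least error is of exact order $m^{-2}$. The lower bound needs no growth or structure condition on $g$. The upper bound is attained by a cost $\Phi(Y(t))$, where $Y$ solves a BSDE that does not depend on $\f$ and whose generator is a smooth quadratic form in $z$.

\item If $g$ is subquadratic in $z$ and the terminal cost is separable, as in \eqref{BKM}, the exact order is $m^{-3/2}$.

\item If $g$ is subquadratic and the terminal cost may be inseparable, the order depends on the spectrum. It is $m^{-3/2}$ if $\f$ has a jump, and $m^{-2}$ if $\f$ is Lipschitz. In the worst case over spectra with $\beta$-H\"older constant at most one, it is $m^{-(3-\beta)/(2-\beta)}$.
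\end{enumerate}

Thus expected shortfall to accuracy $\e$ requires a number of backward states of order $\e^{-2/3}$ when the generator is Lipschitz, as in \cite{WYZ}. With a quadratic generator, order $\e^{-1/2}$ suffices and is optimal.

The reason for the gap is as follows. The loss may be revealed in an arbitrarily short time, during which a subquadratic generator cannot act. The state then reduces to $m$ expectations fixed in advance. A quadratic generator acts at the speed at which information arrives. We use it to reassign the coordinates of $Y$, continuously, to those parts of $[0,1]$ that currently carry conditional mass.

Section \ref{sec:main} states the theorems, and Section \ref{sec:comp} relates them to earlier work. The lower bounds are proved in Section \ref{sec:lower}. Sections \ref{sec:zero} and \ref{sec:quad} contain the constructions with zero and with quadratic generators, respectively.

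\section{The Main Results}\label{sec:main}

\subsection{Preliminaries: Notations and Assumptions}

We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|_1$ for the $\ell^1$ norm. The letter $C$ denotes absolute constants, and $K$ denotes constants that may depend on $(h,g,h^0,g^0)$ and $T$. The notation $a_m\asymp b_m$ means that $a_m/b_m$ lies between two positive constants for all $m\ges1$. A superscript $\xi$ indicates the terminal loss when needed.

\medskip\noindent
{\bf(H1)} The maps $h:[0,1]\to\R^m$ and $g:[0,T]\times\R^m\times\R^m\to\R^m$ are continuous. For every $\xi\in\sX$ and $t\in[0,T)$, equation \eqref{BSDE} has exactly one adapted solution on $[t,T]$ with $Y$ bounded and $Z$ square integrable. Moreover,
\[
\sup_{\xi\in\sX}\Big(\|Y^\xi\|_\infty+\E\int_0^T|Z^\xi(s)|^2ds\Big)<\infty,
\]
and for each $t$ the map $\xi\mapsto Y^\xi(t)$ is continuous for convergence in probability.

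\medskip\noindent
{\bf(H2)} The real functions $h^0$ and $g^0$ are deterministic and continuous. They are Lipschitz in all arguments other than $s$, uniformly in $s$.

\medskip\noindent
{\bf(H3)} For each $R>0$, $\ \sup_{s\in[0,T],\,|y|\les R}|g(s,y,z)|=o(|z|^2)$ as $|z|\to\infty$.

\medskip
Continuous data with $g$ uniformly Lipschitz in $(y,z)$ satisfy (H1) and (H3), by the standard theory \cite{PP}. Under (H1)--(H2), equation \eqref{BSVIE} has on every $[t,T]$ a unique square integrable adapted solution with $Y^0$ continuous in mean square, and
\begin{equation}\label{apriori}
\sup_{\xi\in\sX}\ \sup_{r\in[0,T]}\E\Big[|Y^0(r)|^2+\int_r^T|Z^0(r,s)|^2ds\Big]\les K;
\end{equation}
see Yong \cite{Yong} and \cite[Lemma 2.1]{WYZ}.

A quadruple $(h,g,h^0,g^0)$ satisfying (H1)--(H2) is called a {\it system of dimension $m$}. It is {\it subquadratic} if (H3) holds, and {\it separable} if $h^0(r,x,y)=h^1(r,x)+h^2(r,y)$. Let
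\[
e_m(\f)\les e_m^{\rm sub}(\f)\les e_m^{\rm sep}(\f)
\]
be the infima of \eqref{Err} over, respectively, all systems of dimension $m$, the subquadratic ones, and those that are both subquadratic and separable. These numbers are nonincreasing in $m$, since zero components can be added to $Y$. The choice $g^0=0$, $h^0(r,x,y)=\Phi(y)$ gives the {\it Mayer cost} $J(t;\xi)=\Phi(Y(t))$.

Let $\nu=-d\f$, a finite measure on $(0,1)$, and let $\Pi_\mu(q)=\int(x-q)^+\mu(dx)=\int_q^1S_\mu$. We have
\begin{equation}\label{psi}
\psi(w)=\f(1)w+\int\min(w,a)\,\nu(da).
\end{equation}
Since $S_\mu$ is nonincreasing, $\int_0^1\min(S_\mu,a)dq=\min_{q}[aq+\Pi_\mu(q)]$; this is the formula of Rockafellar--Uryasev \cite{RU}. Hence
\begin{equation}\label{R}
\rho(\mu)=\cR[\Pi_\mu],\qquad \cR[\Pi]:=\f(1)\Pi(0)+\int\inf_{q\in[0,1]}\big[aq+\Pi(q)\big]\nu(da).
\end{equation}
The functional $\cR$ is defined for every bounded $\Pi$ and is $\f(0)$-Lipschitz in the supremum norm.

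\subsection{The Approximation Rates}

\begin{theorem}\label{thm:quad}
For every nonconstant spectrum, $e_m(\f)\asymp m^{-2}$. Moreover, for each $m$ there is a pair $(h,g)$ satisfying {\rm(H1)} with the following properties.
\begin{enumerate}[\rm(i)]
\item The map $h$ is Lipschitz. The generator $g=g(y,z)$ is $C^\infty$, its components are quadratic forms in $z$, and $|g(y,z)|\les K(1+|y|)|z|^2$.
\item For every spectrum $\f$ there is a Lipschitz function $\Phi:\R^m\to\R$ such that
\[
|\Phi(Y^\xi(t))-\rho_t(\xi)|\les C\f(0)\,m^{-2}\quad\text{a.s.},\qquad t\in[0,T],\ \xi\in\sX.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sep}
For every nonconstant spectrum, $e_m^{\rm sep}(\f)\asymp m^{-3/2}$. This order is attained by a cost of the form $\Phi(\E_t[h(\xi)])$.
\end{theorem}

\begin{theorem}\label{thm:sub}
\begin{enumerate}[\rm(i)]
\item If the spectrum $\f$ has a jump, then $e_m^{\rm sub}(\f)\asymp m^{-3/2}$.
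\item Let $\beta\in(0,1]$ and $\gamma=(3-\beta)/(2-\beta)$. If $|\f(a)-\f(b)|\les L|a-b|^\beta$ on $[0,1]$, then
\[
e_m^{\rm sub}(\f)\les CL\,m^{-\gamma},
\]
and this bound is achieved by a cost of the form $\E_t\big[h^0(\xi,\E_t[h(\xi)])\big]$. In particular, $e_m^{\rm sub}(\f)\asymp m^{-2}$ for every nonconstant Lipschitz spectrum.
\item For every $\beta\in(0,1]$ and $m\ges1$, some spectrum with $\beta$-H\"older constant at most one satisfies $e_m^{\rm sub}(\f)\ges C^{-1}m^{-\gamma}$.
\end{enumerate}
\end{theorem}

\subsection{A Consequence for Optimal Control}

The error \eqref{Err} is uniform in $\xi$, and therefore uniform over controls. So Theorem \ref{thm:quad} has the following immediate consequence.

\begin{corollary}
Consider any family of admissible controls $u(\cdot)$ on $[t,T]$ with terminal losses $\xi^u\in\sX$. Let $J(t;\xi^u)=\Phi(Y^{\xi^u}(t))$ be the cost in Theorem \ref{thm:quad}. The essential infima of $J(t;\xi^u)$ and $\rho_t(\xi^u)$ differ by at most $C\f(0)m^{-2}$. Every optimal control for $J$ is $2C\f(0)m^{-2}$-optimal for $\rho_t$.
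\end{corollary}

\begin{remark}
Our results count dimensions. The coefficients and their Lipschitz constants are allowed to grow with $m$. The results concern costs and precommitted controls. Equilibrium strategies are defined through derivatives of the cost under spike variations, and we make no assertion about their convergence.
\end{remark}

\section{Comparisons with the Existing Results}\label{sec:comp}

\subsection{Comparison with Exact Representation Results}

Scalar recursions are known to be rigid. Kupper--Schachermayer \cite{KS} showed that law invariance and time-consistency lead to entropic risk measures; see Beiglb\"ock--Pesenti--Sylvestre \cite{BPS} for a finite-horizon version and for adapted law invariance. Chen--Chen--Davison \cite{CCD} showed that nonlinear $g$-expectations and Choquet expectations are incompatible. Law-invariant scalar BSDEs are studied by Xu--Xu--Zhou \cite{XXZ} and Bensaid--Dumitrescu--Matoussi--Sabbagh \cite{BDMS}. Our lower bounds are quantitative and hold in every dimension. They include the Volterra cost of \cite{WYZ}, and they require neither $Y$ nor $J$ to be law invariant. The device of revealing the loss early, which we use in Lemma \ref{lem:early}, appears for scalar Lipschitz equations in \cite[Theorem 3.5]{XXZ}.

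\subsection{Comparison with Other Approximation Schemes}

Iancu--Petrik--Subramanian \cite{IPS} compare static risk measures with scalar time-consistent ones, up to a multiplicative factor. Miller--Yang \cite{MY} solve precommitted expected shortfall problems by an outer minimization over the threshold $q$. That method uses a continuum of auxiliary costs, so our lower bounds do not apply to it.

Finite-dimensional backward recursions for laws are studied in distributional reinforcement learning, by Rowland et al.\ \cite{Rowland} and Marthe--Garivier--Vernade \cite{MGV}. With $m$ quantiles, $H$ time steps and returns of unit range, \cite[Theorem 1]{MGV} gives an error $O(H/m)$ for Lipschitz distorted means. That setting includes running rewards, which ours does not. For terminal losses we obtain $m^{-2}$ in continuous time, with a matching lower bound.

\subsection{Comparison with Widths and Adaptive Summaries}

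The exponents $3/2$ and $2$ have classical static counterparts. The first is the order of the Kolmogorov widths of the Sobolev class $W^2_1$ in the uniform norm (Gluskin \cite{Gluskin}). Lemma \ref{lem:width} is a variant of this fact, derived by the usual dyadic discretization from the theorem of Kashin \cite{Kashin} and Garnaev--Gluskin \cite{GG}. The second is the order of adaptive spline approximation (Birman--Solomyak \cite{BS}). The use of Borsuk's theorem against nonlinear methods follows DeVore--Howard--Micchelli \cite{DHM}. Keeping fine information only where the mass is large is also the principle of the data summaries in \cite{MG,qdigest}.

These methods do not by themselves produce a BSDE. The terminal map $h$ must be chosen without knowledge of the law, and errors must not accumulate while the conditional law changes. The resulting system must also be well-posed, which can fail for quadratic systems (Frei--dos Reis \cite{FdR}). Section \ref{sec:quad} deals with these points. The link between connections and quadratic BSDEs goes back to Darling \cite{Darling}. Our system is triangular, a structure studied by Jackson--\v Zitkovi\'c \cite{JZ}, but its well-posedness is proved directly.

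\section{The Lower Bounds}\label{sec:lower}

Fix a system of dimension $m$. Only the time $t=0$ in \eqref{Err} is used in this section.

\subsection{Two Lemmas on Recursive Costs}

Let $\sX^t$ consist of those $\eta\in\sX$ that are measurable with respect to the increments of $W$ after time $t$.

\begin{lemma}\label{lem:paste}
Let $t\in(0,T)$.
\begin{enumerate}[\rm(i)]
\item If $Y^\xi(t)=Y^{\xi'}(t)$, then $Y^\xi(0)=Y^{\xi'}(0)$.
\item For $\eta\in\sX^t$, the vector $Y^\eta(t)$ is deterministic.
\item There are numbers $c_t(\eta,y)$, for $\eta\in\sX^t$ and $y\in\R^m$, with the following property. If $\{A_i\}$ is a finite $\cF_t$-partition, $\eta_i\in\sX^t$ and $\xi=\sum_i{\bf1}_{A_i}\eta_i$, then
\begin{equation}\label{paste}
Y^\xi(t)=\sum_i{\bf1}_{A_i}Y^{\eta_i}(t),\qquad
\Big|J(0;\xi)-\sum_i\Pb(A_i)\,c_t\big(\eta_i,Y^\xi(0)\big)\Big|\les K\sqrt t,
\end{equation}
where $K$ is independent of $t$ and $\xi$.
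\end{enumerate}
\end{lemma}

\begin{proof}
(i) Join the solution for $\xi$ on $[0,t]$ to the solution for $\xi'$ on $[t,T]$, and use uniqueness.

(ii) Freeze the path of $W$ on $[0,t]$ in $(Y^\eta,Z^\eta)$. For almost every frozen path this gives a solution on $[t,T]$, in the class of (H1), that is adapted to the increments after $t$. By uniqueness, $(Y^\eta,Z^\eta)$ is itself so adapted on $[t,T]$.

(iii) For $\eta\in\sX^t$, equation \eqref{BSVIE} on $[t,T]$ can now be solved in the filtration of these increments. The same is true of the Lipschitz BSDE
\begin{equation}\label{aux}
\bar Y(r)=h^0(0,\eta,y)+\int_r^Tg^0\big(0,s,Y^\eta(s),Z^\eta(s),Y^{0,\eta}(s),\bar Z(s)\big)ds-\int_r^T\bar Z(s)dW(s).
\end{equation}
So $c_t(\eta,y):=\bar Y(t)$ is deterministic. By uniqueness, $(Y^\xi,Z^\xi,Y^{0,\xi})$ coincides on $[t,T]\times A_i$ with the corresponding triple for $\eta_i$. The process
\[
\bar Y^\xi(r)=J(0;\xi)-\int_0^rg^0\big(0,s,Y^\xi(s),Z^\xi(s),Y^{0,\xi}(s),Z^{0,\xi}(0,s)\big)ds+\int_0^rZ^{0,\xi}(0,s)dW(s)
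\]
solves \eqref{aux} with $(\eta,y)$ replaced by $(\xi,Y^\xi(0))$. Hence $\bar Y^\xi(t)=\sum_i{\bf1}_{A_i}c_t(\eta_i,Y^\xi(0))$. Take expectations. The expected drift on $[0,t]$ is at most $K\sqrt t$ in absolute value, by (H1), (H2), \eqref{apriori} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:early}
Under {\rm(H3)} there are functions $f:[0,1]\to\R^m$ and $f^0:[0,1]\to\R$ such that every finitely supported law $\mu$ satisfies
\begin{equation}\label{early}
\Big|\int\Big[h^0\Big(0,x,\int fd\mu\Big)+f^0(x)\Big]\mu(dx)-\rho(\mu)\Big|\les\Err.
\end{equation}
\end{lemma}

\begin{proof}
A constant $x$ belongs to every $\sX^t$. Thus $Y^x$ and $Y^{0,x}$ are deterministic, and $Z^x=0$. Put
\[
f(x)=Y^x(0),\qquad f^0(x)=\int_0^Tg^0\big(0,s,Y^x(s),0,Y^{0,x}(s),0\big)ds.
\]
Then $c_t(x,y)=h^0(0,x,y)+f^0(x)+O(t)$, uniformly in $y$. Let $\xi_t$ be $\cF_t$-measurable with law $\mu$. By \eqref{paste},
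\[
Y^{\xi_t}(0)=\int Y^x(t)\mu(dx)+\E\int_0^tg\big(s,Y^{\xi_t}(s),Z^{\xi_t}(s)\big)ds.
\]
For every $\e>0$, (H1) and (H3) bound the last term by $K\e+K_\e t$. Therefore $Y^{\xi_t}(0)\to\int fd\mu$ as $t\downarrow0$. By \eqref{paste}, $J(0;\xi_t)$ tends to the outer integral in \eqref{early}, while $|J(0;\xi_t)-\rho(\mu)|\les\Err$.
\end{proof}

\subsection{Laws on a Grid}

Let $\cW_N=\{w\in\R^N:1\ges w_1\ges\cdots\ges w_N\ges0\}$. For $w\in\cW_N$, let $\mu_w$ be the law on $\{0,1/N,\dots,1\}$ with $\mu_w([i/N,1])=w_i$. The map $w\mapsto\mu_w$ is affine, and $\rho(\mu_w)=N^{-1}\sum_i\psi(w_i)$. If $w\pm v\in\cW_N$, then \eqref{psi} gives
\begin{equation}\label{defect}
\cD(w,v):=2\rho(\mu_w)-\rho(\mu_{w+v})-\rho(\mu_{w-v})=\frac1N\sum_{i=1}^N\int\big(|v_i|-|w_i-a|\big)^+\nu(da).
\end{equation}
For $v\in\R^N$, define $\lambda_i(v)=|v_i|+2\sum_{j>i}|v_j|$. The vectors $\lambda(v)\pm v$ have nonincreasing entries in $[0,2\|v\|_1]$. Consequently,
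\begin{equation}\label{room}
\|v\|_1\les s/2,\quad 1-s\ges d_1\ges\cdots\ges d_N\ges0\quad\Longrightarrow\quad \lambda(v)+d\pm v\in\cW_N.
\end{equation}
If $\f$ is nonconstant, there is an $s\in(0,1/2)$ such that
\begin{equation}\label{s}
c_\f:=\f(s)-\f(1-s)>0.
\end{equation}

\subsection{The Lower Bound in Theorem \ref{thm:quad}}

Let $N=m+1$ and $t\in(0,T)$, and let $s$ be as in \eqref{s}. Let $\Theta$ be a function of $W(T)-W(t)$ that is uniform on $(0,1)$. The variable $\eta(w)=N^{-1}\#\{i:\Theta\les w_i\}$ belongs to $\sX^t$, has law $\mu_w$, and is continuous in probability in $w$. By (H1) and Lemma \ref{lem:paste}(ii), the map
\[
v\longmapsto Y^{\eta(\lambda(v)+v)}(t)\in\R^m
\]
is continuous on the $m$-dimensional sphere $\{\|v\|_1=1/2\}$. Since $\lambda$ is even, the Borsuk--Ulam theorem gives a point $v$ of this sphere for which $\eta^\pm=\eta(\lambda(v)\pm v)$ satisfy $Y^{\eta^+}(t)=Y^{\eta^-}(t)$.

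Fix $b\in[0,1]$ and an $\cF_t$-partition $A^+,A^-,A^0$ with probabilities $s/2,s/2,1-s$. We define three losses, all equal to $\eta((b,\dots,b))$ on $A^0$. On $A^+\cup A^-$, put
\[
\xi^+=\eta^+,\qquad\xi^-=\eta^-,\qquad\xi^0={\bf1}_{A^+}\eta^++{\bf1}_{A^-}\eta^-.
\]
Their laws are $\mu_{w+sv}$, $\mu_{w-sv}$ and $\mu_w$, where $w_i=s\lambda_i(v)+(1-s)b$. They have the same $Y(t)$, and hence the same $Y(0)$. By \eqref{paste},
\[
|2J(0;\xi^0)-J(0;\xi^+)-J(0;\xi^-)|\les4K\sqrt t,
\]
so that $\cD(w,sv)\les4\Err+4K\sqrt t$.

Now integrate over $b$. We have $|v_i|\les\lambda_i(v)\les1-|v_i|$. So, for each $a\in[s,1-s]$, the number $w_i$ sweeps through the whole interval $[a-s|v_i|,a+s|v_i|]$ as $b$ runs over $[0,1]$. Then \eqref{defect} and $|v|^2\ges\|v\|_1^2/N$ yield
\[
4\Err+4K\sqrt t\ \ges\ \frac{s^2|v|^2}{N}\,\nu([s,1-s])\ \ges\ \frac{s^2c_\f}{4N^2}.
\]
Letting $t\downarrow0$, we obtain $\Err\ges s^2c_\f/(16(m+1)^2)$. \qed

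\subsection{The Lower Bounds in Theorems \ref{thm:sep} and \ref{thm:sub}}

\begin{lemma}\label{lem:spike}
Let $1\les k\les m$. Every subspace of $\R^{4m}$ of codimension at most $m$ contains a vector $v$ with $\|v\|_1\les1$ and with $|v_i|\ges1/(4\sqrt{km})$ for at least $k/2$ indices $i$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the subspace. Since $\sum_i(1-P_{ii})\les m$, we can choose $k$ indices with $P_{ii}\ges1/2$. Let $x$ have independent symmetric signs at these indices and zeros elsewhere. For each chosen $i$, conditioning on the other signs shows that $|(Px)_i|\ges1/2$ with probability at least $1/2$. So some realization has at least $k/2$ such indices. As $\|Px\|_1\les\sqrt{4m}\,|x|=2\sqrt{km}$, we may take $v=Px/(2\sqrt{km})$.
\end{proof}

Let the system be subquadratic, with $f,f^0$ as in Lemma \ref{lem:early}. Call $v\in\R^N$ {\it invisible to $f$} if
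\[
\sum_{i=1}^Nv_i\big[f(i/N)-f((i-1)/N)\big]=0.
\]
In that case $\mu_w$ and $\mu_{w\pm v}$ give the same integral of $f$. Once this integral is fixed, the outer integral in \eqref{early} is affine in $\mu$. Hence
\begin{equation}\label{invisible}
\cD(w,v)\les4\Err\qquad\text{if $v$ is invisible to $f$ and $w\pm v\in\cW_N$}.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:sep}]
Let the system also be separable. Take $N=4(m+1)$ and $s$ as in \eqref{s}. Apply Lemma \ref{lem:spike} with $k=1$ and with $m+1$ in place of $m$. After scaling, we get a vector $v$ that is invisible to $(f,f^0+h^1(0,\cdot))$, with $\|v\|_1\les s/2$ and $v_i\ges s/(8\sqrt{m+1})$ for some $i$. By \eqref{early},
\[
|\rho(\mu_{w+v})-\rho(\mu_{w-v})|\les2\Err\qquad\text{whenever }w\pm v\in\cW_N.
\]
By \eqref{room}, this applies to both $w'_j=\lambda_j(v)+(1-s){\bf1}_{\{j<i\}}$ and $w''_j=\lambda_j(v)+(1-s){\bf1}_{\{j\les i\}}$. These vectors differ only at $i$, where $w_i'\pm v_i\in[0,s]$ and $w_i''\pm v_i\in[1-s,1]$. Subtracting, we find
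\[
4\Err\ges\frac1N\int_{-v_i}^{v_i}\big[\f(w'_i+a)-\f(w''_i+a)\big]da\ges\frac{2v_ic_\f}{N}\ges\frac{sc_\f}{16(m+1)^{3/2}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:sub}(i)]
Let $\nu(\{\alpha\})>0$, $s=\min(\alpha,1-\alpha)$ and $N=4m$. Lemma \ref{lem:spike} gives a vector $v$ invisible to $f$, with $\|v\|_1\les s/2$ and $|v_i|\ges s/(8\sqrt m)$ for some $i$. Take $w=\lambda(v)+d$, where every $d_j$ equals $\alpha-\lambda_i(v)\in[0,1-s]$. Then $w_i=\alpha$. By \eqref{defect}, \eqref{room} and \eqref{invisible},
\[
4\Err\ges\frac{|v_i|\,\nu(\{\alpha\})}{N}\ges\frac{s\,\nu(\{\alpha\})}{32\,m^{3/2}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}(iii)]
Put
\[
\e=m^{-1/(2-\beta)},\qquad k=\lceil\e^{-\beta}\rceil\les m,\qquad\delta=\frac1{32\sqrt{km}}.
\]
Since $km\les2\e^{-2}$, we have $\e/46\les\delta\les1/(32k)$ and $(2\delta)^\beta\ges1/(23k)$. Let $\nu$ spread the mass $1/(100k)$ uniformly over each of the disjoint intervals $[\frac j{2k}-\delta,\frac j{2k}+\delta]$, $1\les j\les2k-1$. Its total mass is less than $1/50$, so $\nu=-d\f$ for a spectrum $\f$.

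An interval of length $x\les2\delta$ has $\nu$-measure at most $(x/2\delta)/(100k)\les x^\beta$. An interval of length $x\in[2\delta,1]$ has $\nu$-measure at most $(2kx+2)/(100k)\les x^\beta$. So $\f$ has $\beta$-H\"older constant at most one. It depends only on $m$ and $\beta$.

Consider any subquadratic system, and let $N=4m$. Lemma \ref{lem:spike} gives a vector $v$ invisible to $f$, with $\|v\|_1\les1/8$, and a set $I$ of $\lceil k/2\rceil$ indices at which $|v_i|\ges\delta$. Starting from $d_{N+1}=0$, define $d_i$ for decreasing $i$ as follows. If $i\notin I$, let $d_i=d_{i+1}$. If $i\in I$, let $d_i\ges d_{i+1}$ be the least number for which $\lambda_i(v)+d_i$ is a multiple of $1/(2k)$.

Then $d_1\les1/2$, so \eqref{room} applies to $w=\lambda(v)+d$ with $s=1/4$. For $i\in I$, the number $w_i\in(0,3/4]$ is the center of one of the intervals above. Its term in the sum in \eqref{defect} is therefore at least $\delta/(200k)$. By \eqref{invisible},
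\[
4\Err\ges\frac{\delta}{400N}\ges C^{-1}\frac{\e}{m}=C^{-1}m^{-\gamma}.\qedhere
\]
\end{proof}

\section{Constructions with Zero Generator}\label{sec:zero}

The Mayer costs in this section and the next are obtained from the following reduction.

\begin{lemma}\label{lem:decode}
Let $(h,g)$ satisfy {\rm(H1)}, and let $\mathcal Q\subseteq[0,1]$ be a finite set such that every point of $[0,1]$ is within distance $\delta$ of $\mathcal Q$. Suppose that for each $q\in\mathcal Q$ there is a Lipschitz function $\pi_q:\R^m\to\R$ with
\[
|\pi_q(Y^\xi(t))-\E_t[(\xi-q)^+]|\les\delta\quad\text{a.s.},\qquad t\in[0,T],\ \xi\in\sX.
\]
Then for every spectrum there is a Lipschitz $\Phi$ whose Mayer cost satisfies $\Err\les2\f(0)\delta$.
\end{lemma}

\begin{proof}
Let $[q]$ be a point of $\mathcal Q$ nearest to $q$, and set $\Phi(y)=\cR[q\mapsto\pi_{[q]}(y)]$. Use \eqref{R} and the fact that every $\Pi_\mu$ is $1$-Lipschitz.
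\end{proof}

\subsection{A Width Estimate and the Proof of Theorem \ref{thm:sep}}

We use the theorem of Kashin \cite{Kashin} and Garnaev--Gluskin \cite{GG}: for $1\les k\les N$ there is a linear map $\R^N\to\R^k$ on whose kernel
\begin{equation}\label{KGG}
|c|\les C\sqrt{k^{-1}\log(eN/k)}\ \|c\|_1.
\end{equation}
Let $G(x,q)=(1-q)x-(x-q)^+=\min(x,q)-xq$ on $[0,1]^2$. For a signed measure $\vartheta$, put $G_\vartheta(q)=\int G(x,q)\vartheta(dx)$. For a function $F$ on $[0,1]$, let $[F]_2$ be the supremum of $(\sum_i|F(q_{i+1})-F(q_i)|^2)^{1/2}$ over finite increasing sequences $(q_i)$.

\begin{lemma}\label{lem:width}
There are an absolute constant $C_0$ and linear spaces $\cV_n$, $n\ges1$, of Lipschitz functions on $[0,1]$ vanishing at $0$ and $1$, with $\dim\cV_n\les n$ and $\cV_1=\{0\}$, such that the following hold.
\begin{enumerate}[\rm(i)]
\item If $\vartheta$ has total variation at most one and annihilates $\cV_n$, then
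\[
[G_\vartheta]_2\les C_0n^{-3/2},\qquad\|G_\vartheta'\|_{L^2}\les C_0n^{-1}.
\]
\item For each $q\in[0,1]$ there is a function $\widehat G_n(\cdot,q)\in\cV_n$ with $\sup_x|G(x,q)-\widehat G_n(x,q)|\les C_0n^{-3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda_{jl}$ be the symmetric tent of height one on $[l2^{-j},(l+1)2^{-j}]$, for $j\ges0$ and $0\les l<2^j$. The kernel $G$ is the covariance of the Brownian bridge and has the uniformly convergent Schauder expansion $G(x,q)=\sum_{j,l}2^{-j-2}\Lambda_{jl}(x)\Lambda_{jl}(q)$. Hence
\[
G_\vartheta=\sum_jF_j,\qquad F_j=2^{-j-2}\sum_lc_{jl}\Lambda_{jl},\qquad c_{jl}=\int\Lambda_{jl}\,d\vartheta.
\]
The vector $c_j=(c_{jl})_l$ satisfies $\|c_j\|_1\les1$. At most two tents contribute to any increment of $F_j$, and $[\Lambda_{jl}]_2^2\les2$. Thus
\begin{equation}\label{level}
[F_j]_2\les2^{-j-1}|c_j|,\qquad\|F_j'\|_{L^2}=2^{-j/2-1}|c_j|.
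\end{equation}

For $n<8$, take $\cV_n=\{0\}$ and sum \eqref{level}. Otherwise, let $j_0$ be the largest integer with $8\cdot2^{j_0}\les n$. Impose the conditions $c_j=0$ for $j<j_0$. For $0\les i\les2j_0$, impose on $c_{j_0+i}$ the $\lceil2^{j_0-i/2}\rceil$ linear conditions given by \eqref{KGG}. There are at most $8\cdot2^{j_0}$ conditions in all. Each says that $\vartheta$ annihilates a finite combination of tents, and we let $\cV_n$ be the span of these combinations. For such $\vartheta$,
\[
|c_{j_0+i}|\les C\sqrt{1+i}\ 2^{-j_0/2+i/4},\qquad i\ges0,
\]
where for $i>2j_0$ we only use $|c_j|\les1$. Summing \eqref{level} proves (i).

Since $G_\vartheta(0)=0$, we have $|G_\vartheta(q)|\les[G_\vartheta]_2$. So (ii) follows from (i) by the Hahn--Banach theorem.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:sep} and \ref{thm:sub}(i)]
For $m=1$, the zero cost suffices. For $m\ges2$, take $g=0$ and $h(x)=(x,f(x))$, where the $m-1$ components of $f$ span $\cV_{m-1}$. Then $\E_t[(1-q)\xi-\widehat G_{m-1}(\xi,q)]$ is a linear function of $Y(t)=\E_t[h(\xi)]$. It differs from $\E_t[(\xi-q)^+]$ by at most $Cm^{-3/2}$. Lemma \ref{lem:decode} gives $e_m^{\rm sub}(\f)\les e_m^{\rm sep}(\f)\les C\f(0)m^{-3/2}$.
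\end{proof}

\subsection{Proof of Theorem \ref{thm:sub}(ii)}

The inseparable term allows us to linearize $\rho$ at an estimate of the conditional law. We may assume $L>0$. We may also assume $m\ges2$, because the cost $\E_t[\xi]$ has error at most $L$. Keep $g=0$ and $h$ from the preceding proof.

For each $y$ in the compact convex hull of $h([0,1])$, choose a law $\widehat\mu$ with $\int hd\widehat\mu=y$. Write $\widehat S=S_{\widehat\mu}$, and define the Lipschitz function
\[
k_y(x)=\int_0^1\Big[\psi(\widehat S(q))+\f(\widehat S(q))\big({\bf1}_{\{x>q\}}-\widehat S(q)\big)\Big]dq.
\]

{\bf Step 1.} Let $\mu$ be any law with $\int hd\mu=y$. Put $S=S_\mu$ and $D=S-\widehat S$, and let $I(q)$ be the closed interval between $S(q)$ and $\widehat S(q)$. By the concavity of $\psi$,
\begin{equation}\label{bregman}
0\les\int k_yd\mu-\rho(\mu)\les\int_0^1|D(q)|\,\nu(I(q))dq.
\end{equation}
The measure $\mu-\widehat\mu$ annihilates $x$ and $\cV_{m-1}$. Hence $F=G_{\mu-\widehat\mu}$ satisfies $F'=D$ a.e. Lemma \ref{lem:width} gives $[F]_2\les Cm^{-3/2}$ and $\|D\|_{L^2}\les Cm^{-1}$.

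Let $\e=m^{-1/(2-\beta)}$. The set $\{|D|\ges\e\}$ contributes to the right side of \eqref{bregman} at most
\[
L\e^{\beta-1}\|D\|_{L^2}^2\les CL\e^{\beta-1}m^{-2}=CLm^{-\gamma}.
\]

To estimate the rest, let $B_j=[(j-1)\e,j\e)$ and $T_j=\{q:(j-2)\e<S(q)<(j+1)\e\}$. Each $T_j$ is an interval, possibly empty. Let $r_j$ be the oscillation of $F$ on $T_j$. Distinct $T_j$ with indices congruent modulo $3$ are disjoint, so $\sum_jr_j^2\les3[F]_2^2$.

Suppose that $a\in B_j\cap I(q)$ and $|D(q)|<\e$. Then $q$ lies in one of the two sets
\[
T_j\cap\{\widehat S\les a\les S\},\qquad T_j\cap\{S\les a\les\widehat S\}.
\]
Both are intervals, by monotonicity, and $D$ has constant sign on each. So the integral of $|D|$ over each is at most $r_j$. Also $\nu(B_j)\les L\e^\beta$ and $\sum_j\nu(B_j)\les L$. By Fubini's theorem and the Cauchy--Schwarz inequality, the set $\{|D|<\e\}$ contributes at most
\[
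2\sum_j\nu(B_j)r_j\les2\sqrt3\,L\e^{\beta/2}[F]_2\les CL\e^{\beta/2}m^{-3/2}=CLm^{-\gamma}.
\]
Thus $|\int k_yd\mu-\rho(\mu)|\les\delta:=CLm^{-\gamma}$ whenever $\int hd\mu=y$.

{\bf Step 2.} The functional $\rho$ is weakly continuous. So the laws $\mu$ with $|\int k_yd\mu-\rho(\mu)|\ges2\delta$ form a compact set, whose image under $\mu\mapsto\int hd\mu$ does not contain $y$. Hence $k_y$ has error less than $2\delta$ whenever $\int hd\mu$ lies in a certain neighborhood of $y$.

Cover the convex hull of $h([0,1])$ by finitely many of these neighborhoods, belonging to points $y_1,\dots,y_r$. Take smooth $\chi_i\ges0$, compactly supported in the respective neighborhoods, with sum one on the hull. The function $h^0(x,y)=\sum_i\chi_i(y)k_{y_i}(x)$ is Lipschitz. Applying the estimate to conditional laws shows that $J(t;\xi)=\E_t[h^0(\xi,Y(t))]$ has $\Err\les2\delta$.

The last assertion of (ii) follows by taking $\beta=1$ and using the lower bound in Theorem \ref{thm:quad}. \qed

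\section{Construction of the Quadratic Generator}\label{sec:quad}

It remains to prove (i)--(ii) of Theorem \ref{thm:quad}. For $m<100$ the zero system suffices. Otherwise, choose $n=2^B$ with $50n\les m<100n$, and set $k=48n$. The state will be
\[
Y=(p,V)\in\R^{n+1}\times\R^k,\qquad Z=(\zeta,U)\in\R^{n+1}\times\R^k.
\]
The block $p$ is a coarse histogram of the conditional law. The block $V$ stores finer information on each cell, in a number of directions proportional to the mass of that cell.

\subsection{Labels and Moving Frames}

Let $I_i=[\frac{i-1}n,\frac in]$ for $1\les i\les n$, and $H_j(x)=(1-|nx-j|)^+$ for $0\les j\les n$. The map $H=(H_0,\dots,H_n)$ sends $[0,1]$ into the probability simplex $\mathcal K\subset\R^{n+1}$, and $H_{i-1}+H_i=1$ on $I_i$. Extend $G(\cdot,q)$ and the functions in the spaces $\cV_j$ by zero outside $[0,1]$. For $q\in I_i$ and $x\in[0,1]$, linear interpolation in $x$ gives
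\[
(x-q)^+=\sum_{j=0}^nH_j(x)\Big(\frac jn-q\Big)^+-\frac1nG(nx-i+1,\,nq-i+1).
\]
For $0\les b<B$, put
\[
D_{b,q}(x)=\big(\widehat G_{2^{b+1}}-\widehat G_{2^b}\big)(nx-i+1,\,nq-i+1),\qquad\delta_b=2C_02^{-3b/2}.
\]
Since $\widehat G_1=0$, Lemma \ref{lem:width}(ii) yields
\begin{equation}\label{telescope}
|D_{b,q}|\les\delta_b{\bf1}_{I_i},\qquad
\Big|(x-q)^+-\sum_jH_j(x)\Big(\frac jn-q\Big)^++\frac1n\sum_{b<B}D_{b,q}(x)\Big|\les C_0n^{-5/2}.
\end{equation}

Choose a basis $(f_{bl})_l$ of $\cV_{2^b}+\cV_{2^{b+1}}$. It has at most $3\cdot2^b$ elements. To each {\it label} $\si=(i,b,l)$ we attach a function and a linear form,
\[
f_\si(x)=f_{bl}(nx-i+1),\qquad\ell_\si(p)=n2^{-b}(p_{i-1}+p_i).
\]
The function $f_\si$ is supported in $I_i$. For $q\in I_i$, the function $D_{b,q}$ is a linear combination of the $f_{(i,b,l)}$.

Call $\si$ {\it active} at $p$ if $\ell_\si(p)\ges1$. There may be of order $n^2$ labels, but only $O(n)$ of them are active at once. Indeed, on the open set $\mathcal O=\{\|p\|_1<2\}\supset\mathcal K$,
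\begin{equation}\label{count}
\#\{\si:\ell_\si(p)\ges1/2\}\les\sum_{i=1}^n\ \sum_{b\ges0:\ 2^b\les2n(p_{i-1}+p_i)}3\cdot2^b\les24n\|p\|_1\les k.
\end{equation}
In what follows, $\partial_z$ denotes differentiation in $p$ in the direction $z\in\R^{n+1}$.

\begin{lemma}\label{lem:frame}
There are smooth maps $e_\si:\mathcal O\to\R^k$, and skew-symmetric $k\times k$ matrices $A(p,z)$ that are smooth in $p\in\mathcal O$ and linear in $z$, such that:
\begin{enumerate}[\rm(i)]
\item at each $p$, the vectors $e_\si(p)$ with $\ell_\si(p)\ges1/2$ are orthonormal;
\item $\partial_ze_\si(p)=A(p,z)e_\si(p)$ whenever $\si$ is active at $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose vectors $\bar e_\si\in\R^k$ such that any $k$ or fewer of them are linearly independent, for instance Vandermonde vectors. For each set $S$ of at most $k$ labels, choose a positive definite matrix $\Sigma_S$ whose inner product makes $(\bar e_\si)_{\si\in S}$ orthonormal. By \eqref{count}, the open sets
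\[
\{p\in\mathcal O:\ell_\si(p)<1/2\text{ for all }\si\notin S\}
\]
cover $\mathcal O$. With a subordinate smooth partition of unity $(\chi_S)$, set $\Sigma(p)=\sum_S\chi_S(p)\Sigma_S$ and $e_\si(p)=\Sigma(p)^{1/2}\bar e_\si$. A label with $\ell_\si(p)\ges1/2$ belongs to every $S$ with $\chi_S(p)>0$. This gives (i).

Next, cover $\mathcal O$ by the open sets
\[
\{p\in\mathcal O:\ell_\si(p)>1/2\text{ for }\si\in S,\ \ \ell_\si(p)<1\text{ for }\si\notin S\}.
\]
On such a set, the matrix $E$ with columns $e_\si$, $\si\in S$, satisfies $E^\top E=I$. So $E^\top\dot E$ is skew-symmetric, where $\dot E=\partial_zE$. The matrix
\[
A_S=\dot EE^\top-E\dot E^\top-E(E^\top\dot E)E^\top
\]
is therefore skew-symmetric, and $A_SE=\dot E$. For empty $S$, take $A_S=0$. Define $A$ by combining the $A_S$ with a subordinate smooth partition of unity. An active label belongs to every $S$ that contributes at $p$, which gives (ii).
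\end{proof}

\subsection{The BSDE and Its Well-posedness}

Fix a smooth function $\chi:\R\to[0,1]$, supported in $(1,4)$ and equal to one on $[2,3]$. With a constant $R>0$ to be chosen later, define
\[
\kappa_\si(p,z)=\frac{R^2}2\chi(\ell_\si(p))\,\ell_\si(z)^2,\qquad
Q=\sum_\si\kappa_\si e_\si e_\si^\top,\qquad
M=\frac12\partial_zA+\frac12A^2-Q.
\]
Here $\partial_zA$ is the derivative of $A(\cdot,z)$ in the direction $z$. It is skew-symmetric, and $M(p,z)$ is quadratic in $z$. For every $x\in\R^k$,
\begin{equation}\label{dissip}
\langle x,Ax\rangle=0,\qquad2\langle x,Mx\rangle+|Ax|^2=-2\langle x,Qx\rangle\les0.
\end{equation}
Our BSDE is
\begin{equation}\label{system}
\left\{\begin{aligned}
dp&=\zeta\,dW,&p(T)&=H(\xi),\\
dV&=-\big[M(p,\zeta)^\top V+A(p,\zeta)^\top U\big]ds+U\,dW,\qquad&V(T)&=\sum_\si f_\si(\xi)\,e_\si(H(\xi)).
\end{aligned}\right.
\end{equation}
The matrix $A$ transports the directions in use. The matrix $Q$ damps a direction when its label is close to becoming inactive. To define the generator on the whole space, multiply it by a smooth function of $p$ that is compactly supported in $\mathcal O$ and equal to one on $\mathcal K$. Then Theorem \ref{thm:quad}(i) holds.

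\begin{proposition}\label{prop:wp}
For every $R>0$, system \eqref{system} satisfies {\rm(H1)}. Moreover $|V|\les K_0:=\sup_x|\sum_\si f_\si(x)e_\si(H(x))|$, and $K_0$ does not depend on $R$.
\end{proposition}

\begin{proof}
Any bounded solution has $p(s)=\E_s[H(\xi)]\in\mathcal K$. This determines $\zeta$, and $\E\int_0^T|\zeta|^2ds\les1$. Along $(p,\zeta)$ we have $|A|\les K|\zeta|$ and $|M|\les K|\zeta|^2$. Hence the linear equation
\begin{equation}\label{forward}
d\mathsf x=M\mathsf x\,ds+A\mathsf x\,dW
\end{equation}
has an invertible fundamental matrix $\Gamma$ with $\Gamma(0)=I$. By \eqref{dissip} and It\^o's formula, $|\mathsf x|$ is pathwise nonincreasing for every solution.

{\it Uniqueness.} If $(V,U)$ solves \eqref{system}, the product rule shows that $\langle\mathsf x,V\rangle$ is a local martingale. If $V$ is bounded and \eqref{forward} is started from $\mathsf x(t)=x\in\R^k$, we obtain
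\begin{equation}\label{dual}
\langle x,V(t)\rangle=\E_t\langle\mathsf x(T),V(T)\rangle.
\end{equation}
This determines $V$, and hence $U$, on any terminal interval.

{\it Existence and bounds.} Define $V(t)=(\Gamma(t)^\top)^{-1}\E_t[\Gamma(T)^\top V(T)]$. By martingale representation and the product rule, $V$ solves \eqref{system} for some $U$ with $\int_0^T|U|^2ds<\infty$ a.s. It satisfies \eqref{dual}, so $|V|\les K_0$. By \eqref{dissip},
\[
d|V|^2=\big(|U-AV|^2+2\langle V,QV\rangle\big)ds+2\langle V,U\rangle dW.
\]
Localization gives $\E\int_0^T|U-AV|^2ds\les K_0^2$. Thus $\E\int_0^T|U|^2ds$ is bounded uniformly in $\xi$.

{\it Stability.} Let $\xi^j\to\xi$ in probability. Then $p^j\to p$ uniformly in probability, and $\zeta^j\to\zeta$ in $L^2(ds\otimes\Pb)$. Consequently, the coefficients satisfy $A^j\to A$ in $L^2$ and $M^j\to M$ in $L^1$. Start the corresponding equations \eqref{forward} from the same unit vector at time $t$. Using \eqref{dissip} and $|\mathsf x^j|,|\mathsf x|\les1$, we get
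\[
\E|\mathsf x^j(T)-\mathsf x(T)|^2\les\E\int_t^T\Big(4|M^j-M|+4|A||A^j-A|+|A^j-A|^2\Big)ds\longrightarrow0.
\]
Now \eqref{dual} gives $V^j(t)\to V(t)$ in $L^1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:quad}(ii)}

Let $\mathcal Q=\{j/n^2:0\les j\les n^2\}$. Fix $q\in\mathcal Q$, a cell $I_i$ containing $q$, and $b<B$. The labels $\si=(i,b,l)$, with $l$ varying, share one linear form $\ell$ and one rate $\kappa$. Write
\[
D_{b,q}=\sum_lc_lf_{(i,b,l)},\qquad e(p)=\sum_lc_le_{(i,b,l)}(p),\qquad D=D_{b,q}(\xi),\qquad\theta_b=2^b/n.
\]
Fix $t\in[0,T]$. Consider the continuous nonnegative martingale $N(s)=\ell(p(s))$ and the stopping times
\[
\tau_a=\inf\{s\in[t,T]:N(s)\les a\},\qquad\inf\varnothing=\infty.
\]

{\bf Step 1. Paths on which the cell becomes light.} By \eqref{telescope}, $|D|\les\delta_b{\bf1}_{I_i}(\xi)\les\delta_b\theta_bN(T)$. Optional stopping gives
\begin{equation}\label{light}
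\E_t\big[|D|{\bf1}_{\{\tau_4\les T\}}\big]\les\delta_b\theta_b\,\E_t\big[N(\tau_4){\bf1}_{\{\tau_4\les T\}}\big]\les4\delta_b\theta_b.
\end{equation}
Only a first passage time enters this bound. This is why repeated reassignments do not accumulate errors.

{\bf Step 2. Transport while the cell is heavy.} In this step and the next we work on $\{N(t)\ges3\}$. On the open set $\{\ell>1\}$, Lemma \ref{lem:frame} gives
\[
\partial_ze=Ae,\qquad\partial_z^2e=(\partial_zA+A^2)e,\qquad Qe=\kappa e.
\]
The last identity holds because every label with $\kappa_\si\ne0$ is active. Put $\mathcal E(s)=\exp(-\int_t^s\kappa(p,\zeta)dr)$. By It\^o's formula, $\mathcal E(s)e(p(s))$ solves \eqref{forward} on $[t,\tau_2\wedge T]$. So $\mathcal E\langle e(p),V\rangle$ is a bounded martingale on that interval.

Every label with $f_\si(\xi)\ne0$ is active at $p(T)$, because its cell contains $\xi$ and all levels are below $B$. Hence $\langle e(p(T)),V(T)\rangle=D$ on $\{\tau_2>T\}$, by orthonormality. With $K_1=K_0\sup_{\mathcal K}|e|$, it follows that
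\[
\Big|\langle e(p(t)),V(t)\rangle-\E_t\big[\mathcal E(T)D{\bf1}_{\{\tau_2>T\}}\big]\Big|\les K_1\E_t\big[\mathcal E(\tau_2){\bf1}_{\{\tau_2\les T\}}\big].
\]
On $\{\tau_4>T\}$ we have $\tau_2>T$ and $\mathcal E(T)=1$. Since $0\les\mathcal E\les1$, estimate \eqref{light} yields
\begin{equation}\label{heavy}
\big|\langle e(p(t)),V(t)\rangle-\E_t[D]\big|\les4\delta_b\theta_b+K_1\E_t\big[\mathcal E(\tau_2){\bf1}_{\{\tau_2\les T\}}\big].
\end{equation}

{\bf Step 3. Damping.} The function $\Psi(x)=\cosh(R(3-x)^+)$ is $C^1$ with locally Lipschitz derivative, and $\Psi''\les R^2\chi\Psi$ a.e.\ on $[2,\infty)$. We have $\kappa\,ds=\frac12R^2\chi(N)d\langle N\rangle$. By the It\^o--Tanaka formula, $\mathcal E\Psi(N)$ is therefore a bounded supermartingale on $[t,\tau_2\wedge T]$. It starts at one, so
\[
\E_t\big[\mathcal E(\tau_2){\bf1}_{\{\tau_2\les T\}}\big]\les1/\cosh R.
\]
There are finitely many pairs $(q,b)$, and $K_1$ does not depend on $R$, $t$ or $\xi$. We now fix $R$ so large that $K_1/\cosh R\les\delta_b\theta_b$ for all these pairs. Then the right side of \eqref{heavy} is at most $5\delta_b\theta_b$.

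{\bf Step 4. Conclusion.} Define
\[
\pi_{b,q}(p,V)=\min\{1,(\ell(p)-3)^+\}\,\langle e(p),V\rangle.
\]
This is a convex combination of $\langle e(p),V\rangle$ and $0$. The first has positive weight only when $N(t)>3$, where \eqref{heavy} applies. The second has positive weight only when $N(t)<4$, where $\tau_4=t$ and \eqref{light} gives $|\E_t[D]|\les4\delta_b\theta_b$. Thus, almost surely,
\begin{equation}\label{onelevel}
\big|\pi_{b,q}(Y(t))-\E_t[D_{b,q}(\xi)]\big|\les5\delta_b\theta_b=10C_0\,2^{-b/2}n^{-1}.
\end{equation}
Finally, put
\[
\pi_q(p,V)=\sum_{j=0}^np_j\Big(\frac jn-q\Big)^+-\frac1n\sum_{b<B}\pi_{b,q}(p,V).
\]
This function is Lipschitz on the compact convex set $\mathcal K\times\{|V|\les K_0\}$, which contains all values of $Y$. Extend it to the whole space by composing with the nearest-point projection. By \eqref{telescope} and \eqref{onelevel},
\[
\big|\pi_q(Y(t))-\E_t[(\xi-q)^+]\big|\les C_0n^{-5/2}+10C_0n^{-2}\sum_{b\ges0}2^{-b/2}\les Cn^{-2}.
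\]
The system \eqref{system} does not depend on $\f$. Its dimension is $49n+1\les m$, and $n>m/100$. Lemma \ref{lem:decode} now gives Theorem \ref{thm:quad}(ii). Together with Section \ref{sec:lower}, this proves $e_m(\f)\asymp m^{-2}$. \qed

\end{document}
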